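# Testing for Anomalies with Few Switches or Few Stages: Sharp Converse Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent uses $N$ noisy probes to verify that none of $M\ge2$ identical components is anomalous. Kartik, Nayyar and Mitra showed that a fully adaptive strategy is optimal for this Neyman–Pearson problem up to a logarithmic term with unknown constants. For fixed $M$ and bounded log-likelihood ratios, we determine how far that term and that adaptivity can be reduced. For every budget on the number of switches between components, we find the optimal incorrect-verification probability up to a constant factor, uniformly over false-alarm levels between $e^{-N^{1/3}}$ and $1/2$. Exactly $2M-2$ switches are needed to come within a constant factor of the unrestricted optimum. At a fixed false-alarm level, probing in a fixed number $r\ge2$ of stages costs a term of order $N^{2^{-r}}(\log N)^{1/2-2^{-r}}$ in the log-probability, and we find its leading constant. A logarithmic gap requires $(1+o(1))\log_2\log N$ stages.

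## I. Introduction

An agent must certify that a system of $M$ components contains no anomaly. It can probe one component at a time, $N$ times in all, and may choose each probe in the light of earlier results. It must accept a safe system with probability at least $1-\epsilon$. Let $\phi_N^*$ be the smallest achievable probability of accepting an unsafe system.

For homogeneous systems, Kartik, Nayyar and Mitra [1, Theorem 2] proved that, for $\eta>1$,
$$
\mathrm{inv}_N\Big(\epsilon-\frac\epsilon\eta\Big)-O\Big(\log\frac\eta\epsilon\Big)\le-\log\phi_N^*\le \mathrm{inv}_N\Big(\epsilon+\frac\epsilon\eta\Big)+\log\frac\eta\epsilon, \tag{1}
$$
where $\mathrm{inv}_N$ is the quantile function of an i.i.d. sum. They left the constants in the logarithmic term open. Their strategy always probes the most suspicious component, so it needs feedback after every probe and may move the sensor at any time. They also observed that open-loop probing performs noticeably worse.

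We ask how large the logarithmic term can be made, and how much adaptivity this takes. Our contributions are as follows.

- We determine the logarithmic term, with a bounded remainder, for every switching budget. With $2M-2-k$ switches, $0\le k\le M-1$, the optimal error exceeds $\phi_N^*$ by a factor of order
$$
N^{k/(2M)}\exp\Big(\frac{k(k+1)}{4M^2}\,Q^{-1}(\epsilon)^2\Big).
$$
A single pass over the components already beats the left side of (1). The right side, with a suitable $\eta$, is attained up to a constant with $2M-2$ switches and with no fewer.
- Feedback cannot be reduced in the same way. For fixed $\epsilon$, we find the asymptotically exact loss of the best $r$-stage strategy. We also show that about $\log_2\log N$ stages are necessary and sufficient for a logarithmic gap.

All results assume a homogeneous system with bounded log-likelihood ratios and fixed $M$. The switching result allows $e^{-N^{1/3}}\le\epsilon\le1/2$.

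### A. Related Work

Active hypothesis testing originates with Chernoff [3]. The first-order value of adaptivity is studied in [4], [5], and the fixed-horizon formulation used here comes from [1], [2]. For one component, the term $\frac12\log N$ is classical [6]. We gain it by the usual anti-concentration argument, as in [7].

Switching has mainly been studied for sequential tests. Vaidhiyan and Sundaresan [8] slow down Chernoff's procedure. Lambez and Cohen [9] attain first-order optimality with a bounded expected number of switches, by probing components consecutively until each crosses a threshold. Our first sweep uses that idea. The effects found here are invisible at first order. Switching budgets and batches in bandit problems are treated in [10], [11], where $\log\log N$ batches also appear.

The closest precursor of our results on stages is the work of Bartroff [12], [13]. He drives a single process across a boundary, trading overshoot against the expected number of stages. The iterated square-root scales appear there, as does the idea of aiming each stage short of the boundary by a multiple of $\sqrt{\log N}$ standard deviations. In our problem, $M$ processes share a hard budget and the number of stages is capped. This changes the constant and calls for a different converse.

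### B. Notation

Logarithms are natural and $x^+=\max\{x,0\}$. The standard normal distribution function is $\Phi$, and $Q=1-\Phi$. We write $\mathbb E[Y;\mathcal A]$ for $\mathbb E[Y\mathbf 1_{\mathcal A}]$. The positive constants $c,C$ may change from line to line. They depend only on the model and on parameters declared fixed. Throughout, $N$ is sufficiently large.

## II. Problem Formulation

There are $M\ge2$ components. Under hypothesis $0$ the system is safe. Under hypothesis $j\in\{1,\dots,M\}$, component $j$ is the only anomaly. Given that the system is unsafe, hypothesis $j$ has probability $\rho(j)$, and $\rho_*\doteq\min_j\rho(j)>0$.

At time $n\le N$ the agent selects a component $U_n$, using past observations and private randomness. It then observes $Y_n$. Given the past, $Y_n$ has density $p_1$ if $U_n$ is anomalous and $p_0$ otherwise. After $N$ probes the agent declares the system safe or unsafe.

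**Assumption 1.** The distributions $p_0,p_1$ are distinct and mutually absolutely continuous, and $\ell\doteq\log(p_0/p_1)$ satisfies $|\ell|\le B$.

The correct- and incorrect-verification probabilities are
$$
\psi_N\doteq\mathbb P_0[\text{declare safe}],\qquad \phi_N\doteq\sum_j\rho(j)\,\mathbb P_j[\text{declare safe}].
$$
The problem is to
$$
\text{minimize }\phi_N\quad\text{subject to }\psi_N\ge1-\epsilon, \tag{P}
$$
and its infimum is $\phi_N^*$.

**Definition 1.** A *switch* is a time $n$ with $U_{n+1}\ne U_n$. A *run* is a maximal block of consecutive probes of one component. Let $\phi^{\rm sw}_{N,K}$ be the infimum in (P) over strategies that make at most $K$ switches.

**Definition 2.** An *$r$-stage strategy* decides, at the start of each of $r$ stages, how many times to probe each component in that stage. The decision may use the observations of earlier stages and private randomness. The total number of probes is at most $N$. Let $\phi^{\rm st}_{N,r}$ be the infimum in (P) over these strategies.

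The order of visits, the switching times and the stage lengths may all depend on the data.

## III. Main Results

Let $D$, $V$ and $\kappa$ be the mean, variance and third central moment of $\ell(Y)$ under $p_0$. Assumption 1 gives $D,V>0$. Put $q\doteq Q^{-1}(\epsilon)$ and
$$
a_N(\epsilon)\doteq\frac1M\Big(ND-q\sqrt{NV}+\frac{\kappa q^2}{6V}\Big).
$$
Up to an additive constant, $\mathrm{inv}_N$ in (1) is the quantile function of $\frac1M\sum_{n\le N}\ell(Y_n)$ under hypothesis $0$. Lemma 2 below, with $k=0$, shows that $\mathrm{inv}_N(\epsilon)=a_N(\epsilon)+O(1)$ in our range of $\epsilon$.

### A. Results for Limited Switching

**Theorem 1.** *Let Assumption 1 hold, and let $K=2M-2-k$ with $0\le k\le M-1$. Uniformly over $e^{-N^{1/3}}\le\epsilon\le1/2$,*
$$
-\log\phi^{\rm sw}_{N,K}=a_N(\epsilon)+\Big(1-\frac kM\Big)\frac{\log N}2+\Big(1-\frac{k(k+1)}{2M^2}\Big)\frac{q^2}2+O(1). \tag{2}
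$$
*The formula with $k=0$ also holds for every $K>2M-2$ and for $\phi_N^*$.*

**Remark 1.** Since $q^2/2=\log(1/\epsilon)-\log(1+q)+O(1)$, the theorem gives the optimal coefficients of both $\log N$ and $\log(1/\epsilon)$. For three components they are:

| Switches | Coefficient of $\log N$ | Coefficient of $\log(1/\epsilon)$ |
|---|---|---|
| 2 | $1/6$ | $2/3$ |
| 3 | $1/3$ | $8/9$ |
| 4 or more | $1/2$ | $1$ |

With fewer than $M-1$ switches some component is never probed, and $\phi_N\ge\rho_*(1-\epsilon)$.

**Remark 2.** For $k=0$, the converse in (2) also follows from (1) with $\eta=\sqrt N/(1+q)$. Thus the converse of [1] can be improved by at most a constant in this range.

### B. Results for Limited Stages

Let $e_M$ be the expected maximum of $M$ independent standard normal variables. For $1\le i<r$, define
$$
c_i\doteq\sqrt{2\Big(1-\frac1M\Big)(2^{-i}-2^{-r})\log N},\qquad d_1\doteq\sqrt{\frac{NV}M},\qquad d_{i+1}\doteq\sqrt{\frac{Vc_id_i}D}.
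$$
Then $d_r$ is a constant multiple of $N^{2^{-r}}(\log N)^{1/2-2^{-r}}$.

**Theorem 2.** *Let Assumption 1 hold, and fix $r\ge2$ and $\epsilon\in(0,1/2]$. Then*
$$
-\log\phi^{\rm st}_{N,r}=a_N(\epsilon)-(1+o(1))\,e_Md_r .
$$

For example, the best two-stage strategy loses
$$
(1+o(1))\,e_M\Big(\frac{(M-1)V^3}{2M^2D^2}\,N\log N\Big)^{1/4}.
$$

**Theorem 3.** *Let Assumption 1 hold and fix $\epsilon\in(0,1/2]$.*

1. *If $r\ge\log_2\log N$, then $-\log\phi^{\rm st}_{N,r}\ge a_N(\epsilon)-C\log N$.*
2. *If $r\le\log_2\log N-\log_2\log\log N-2$, then $-\log\phi^{\rm st}_{N,r}\le a_N(\epsilon)-c\log^2N$.*

## IV. Outline of the Proofs

The *total* of component $j$ at time $n$ is $Z_n(j)\doteq\sum_{t\le n}\ell(Y_t)\mathbf 1[U_t=j]$. Let $Z_{\min}\doteq\min_jZ_N(j)$.

**Lemma 1.** For every strategy and every $\theta$,
$$
1-\psi_N+e^\theta\phi_N/\rho_*\ge\mathbb E_0\min\{1,e^{\theta-Z_{\min}}\}.
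$$

*Proof.* Let $F\in[0,1]$ be the conditional probability of declaring safe. Then $1-\psi_N=\mathbb E_0[1-F]$ and $\phi_N=\mathbb E_0[F\sum_j\rho(j)e^{-Z_N(j)}]\ge\rho_*\mathbb E_0[Fe^{-Z_{\min}}]$. ∎

### A. Limited Switching

Under hypothesis $0$, the observations are i.i.d. whichever components are probed [1, Lemma 3]. Let $S_n$ be the sum of the first $n$ log-likelihood ratios in an i.i.d. $p_0$ sequence. Define
$$
\lambda\doteq\frac{q^2+\log N}2,\qquad\delta\doteq e^{-\lambda},\qquad s\doteq\frac q{\sqrt{NV}},\qquad w\doteq2B\sqrt{N\lambda},
$$
$$
\Lambda\doteq\log\mathbb E_0e^{-s\ell(Y)},\qquad L_n\doteq e^{sS_n+n\Lambda}.
$$
For $1\le i\le k$, let $n_i$ be an integer with $|n_i-(1-i/M)N|\le5w/D$. Set
$$
b_i\doteq\lambda+\log L_{n_i},\qquad W\doteq S_N-\sum_{i=1}^kb_i,\qquad u\doteq Ma_N(\epsilon)-\frac k2\log N-\frac{k(k+1)}{4M}q^2.
$$
In this notation, (2) reads $-\log\phi^{\rm sw}_{N,K}=u/M+\lambda+O(1)$.

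The agent wants every total to exceed a level $\theta$. If it leaves a component for good while $i$ others are still unexamined, it does not yet know how much time will remain at the end. It must therefore leave a margin above $\theta$, and the right margin turns out to be $b_i$. On the paths where time just runs out, $b_i$ is about $\frac12\log N+\frac iM\cdot\frac{q^2}2$. The cost of the $k$ margins is shared by the $M$ components, which explains (2). The next lemma makes this cost precise.

**Lemma 2.** For every real $A$ and $N\ge N_0(A)$, uniformly over $e^{-N^{1/3}}\le\epsilon\le1/2$,
$$
\Big|\mathbb P_0[W\le u+A]-\epsilon-\frac{A\delta}{\sqrt{2\pi V}}\Big|\le C\delta ,
$$
where $C$ does not depend on $A$. The same bound holds for $\mathbb P_0[W<u+A]$.

*Proof.* See Appendix A. ∎

The converse must allow the agent to decide late which components to revisit. We handle this through order statistics of the totals at first departure. The complete proof of Theorem 1 is in Appendix C.

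### B. Limited Stages

Under hypothesis $0$, give each component its own independent copy of the walk $S$. Let $\tau_j(z)$ be the number of probes that component $j$ needs to reach level $z$ or above. Put $\sigma\doteq\sqrt V/D$.

**Lemma 3.** Let $|z-Dm|\le B$ and $\xi=(\tau_j(z)-m)/(\sigma\sqrt m)$. The following hold as $m\to\infty$.

(a) $\sup_y|\mathbb P_0[\xi\le y]-\Phi(y)|\le C/\sqrt m$.

(b) For fixed $A$, uniformly over $|y|\le A\sqrt{\log m}$, the probabilities of $\{\xi\le y\}$, $\{\xi>y\}$ and $\{y<\xi\le y+1\}$ are $1+o(1)$ times their standard normal values.

*Proof.* See Appendix B. ∎

Fix $\epsilon$. For $0\le x\le N^{1/3}$, let
$$
\theta\doteq\frac{ND-q\sqrt{NV}}M-x,\qquad\tau_j\doteq\tau_j(\theta),\qquad G\doteq N-\sum_j\tau_j,\qquad\chi\doteq\frac{\Phi'(q)}{\sigma\sqrt N}.
$$
Thus $G$ is the number of probes that a fully adaptive agent would have to spare. By Lemma 3(a), for $0\le y\le N^{1/3}$,
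$$
\mathbb P_0[G\ge y]=1-\epsilon+(1+o(1))\,\chi\,(Mx/D-y)+O(N^{-1/2}). \tag{3}
$$

A strategy *covers* if it probes every component $j$ at least $\tau_j$ times. This event is observable and implies $G\ge0$. Under hypothesis $j$, the process $e^{Z_n(j)}$ is a martingale with mean one. By the maximal inequality, declaring safe exactly on covering gives $\phi_N\le e^{-\theta}$. Conversely, Lemma 1 gives $\psi_N\le\mathbb P_0[\text{cover}]+e^\theta\phi_N/\rho_*$. Taking suprema over $r$-stage strategies,
$$
\begin{aligned}
\sup\mathbb P_0[\text{cover}]>1-\epsilon&\implies-\log\phi^{\rm st}_{N,r}\ge\theta,\\
\sup\mathbb P_0[\text{cover}]\le1-\epsilon-N^{-1/2}&\implies-\log\phi^{\rm st}_{N,r}\le\theta+\log N.
\end{aligned} \tag{4}
$$

**Lemma 4.** Fix $r\ge2$ and let $J\doteq\mathbb P_0[G\ge0,\ \text{no cover}]$. Uniformly over $0\le x\le N^{1/3}$, the infimum of $J$ over $r$-stage strategies is $(1+o(1))\,\chi Me_Md_r/D$.

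*Proof.* See Appendix D. ∎

We have $\mathbb P_0[\text{cover}]=\mathbb P_0[G\ge0]-J$. Theorem 2 therefore follows from (3), (4) and Lemma 4, by taking $x=(1\pm\eta)e_Md_r$ with $\eta>0$ arbitrarily small. Theorem 3 is proved in Appendix E.

## V. Conclusions

For homogeneous systems with bounded log-likelihood ratios, we determined the logarithmic term in the bounds of [1] under every switching budget. We also determined the leading cost of probing in a fixed number of stages. A bounded number of sensor movements loses only a constant factor, whereas a bounded number of stages loses a superpolynomial factor. Heterogeneous systems and false-alarm levels below $e^{-N^{1/3}}$ are not covered by our results.

## Appendix A: Proof of Lemma 2

Besides Hoeffding's inequality, the appendices use two classical results. Let $\Sigma$ be a sum of $n$ independent variables bounded by $B'$, with variance $v^2\ge c'n$ and third central moment $\mu_3$. The constants below depend only on $B'$ and $c'$.

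- **Berry–Esseen.** The distribution function of $(\Sigma-\mathbb E\Sigma)/v$ is within $C/\sqrt n$ of $\Phi$. In particular, $\Sigma$ lies in a given interval of length $y$ with probability at most $C(1+y)/\sqrt n$.
- **Cramér–Feller [14].** For large $n$ and $0\le x\le c\sqrt n$,
$$
\mathbb P[\Sigma-\mathbb E\Sigma\le-xv]=Q(x)\exp\Big(-\frac{\mu_3x^3}{6v^3}+O\Big(\frac{1+|x|}{\sqrt n}+\frac{x^4}n\Big)\Big). \tag{5}
$$
By Berry–Esseen, (5) extends to $-1\le x\le0$. It also holds with strict inequality on the left.

Since $\epsilon\le e^{-q^2/2}$, we have $q^2\le2N^{1/3}$. Hence
$$
\lambda=O(N^{1/3}),\qquad s=O(N^{-1/3}),\qquad w=O(N^{2/3}),\qquad\Lambda=-sD+\tfrac12s^2V+O(s^3). \tag{6}
$$

Up to a deterministic shift, $W$ is a sum of independent log-likelihood ratios, the $n$th having weight $1-s\,\#\{i:n_i\ge n\}$. Let $v^2$ and $\mu_3$ be its variance and third central moment, and let $a=\sum_{i\le k}(1-i/M)$. Then $v^2=NV(1-2sa+O(sw/N+s^2))$, and (6) gives
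$$
\mathbb E_0W=ND-k\lambda-\frac{aq^2}2+O(1),\qquad qv=q\sqrt{NV}-aq^2+O(1),\qquad\frac{\mu_3q^2}{v^2}=\frac{\kappa q^2}V+O(1).
$$
It follows that $u+A=\mathbb E_0W-(q-h)v$, where
$$
h=\frac1v\Big(\frac{\mu_3q^2}{6v^2}+A+O(1)\Big)=o(1).
$$

Let $H_0=\Phi'/Q$ be the normal hazard rate. It satisfies $0<H_0'<1$, and for $q\ge0$ we have $H_0(q)=q+O(1/(1+q))$ and $H_0(q)\ge c(1+q)$. In particular, $\log Q(q-h)=\log\epsilon+hH_0(q)+O(h^2)$.

Apply (5) with $x=q-h$. The two terms $\pm\mu_3q^3/(6v^3)$ cancel. Since $q^4/N=O(q/\sqrt N)$, all remaining errors are $O((1+q)/\sqrt N)$ once $N\ge N_0(A)$. Therefore
$$
\mathbb P_0[W\le u+A]=\epsilon\exp\big(H_0(q)(A+O(1))/v\big).
$$
Finally, $H_0(q)/v\to0$ and $\epsilon H_0(q)/v=(1+o(1))\delta/\sqrt{2\pi V}$. ∎

## Appendix B: Proof of Lemma 3

Write $\tau=\tau_j(z)$ and $\varrho=\mathbb E_0e^{-\ell(Y)/2}<1$.

**(a)** For an integer $n\in[m/2,2m]$,
$$
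\begin{aligned}
0\le\mathbb P_0[\tau\le n]-\mathbb P_0[S_n\ge z]&\le\sum_{1\le l<n}\mathbb P_0[S_l\ge z>S_n]\\
&\le\sum_{1\le l<n}\varrho^{n-l}\,\mathbb E_0[e^{-(S_l-z)/2};S_l\ge z]\le\frac C{\sqrt m}.
\end{aligned}
$$
The last step holds because each expectation is at most $C/\sqrt l$ by Berry–Esseen.

With $y=(n-m)/(\sigma\sqrt m)$, Berry–Esseen also gives $\mathbb P_0[S_n\ge z]=\Phi(y\sqrt{m/n})+O(m^{-1/2})$. Moreover,
$$
|\Phi(y\sqrt{m/n})-\Phi(y)|\le Cy^2e^{-y^2/4}/\sqrt m\le C/\sqrt m.
$$
Other values of $y$ follow by monotonicity.

**(b)** The process $e^{-S_n}$ is a martingale. Hence the walk drops by $h$ after time $\tau$ with probability at most $e^{-h}$, and
$$
\mathbb P_0[S_n\ge z]\le\mathbb P_0[\tau\le n]\le\mathbb P_0[S_n\ge z-h]+e^{-h}.
$$
Take $h=\log^2m$ and $n=\lfloor m+y\sigma\sqrt m\rfloor$. Then $(nD-z+O(h))/\sqrt{nV}=y+O(m^{-1/2}\log^2m)$, and $e^{-h}$ is smaller than every power of $m$. Applying (5) to $\pm S_n$ proves both tail estimates. For the interval, subtract upper tails if $y\ge-1/2$ and lower tails otherwise. The ratio of the two normal tails involved is bounded away from one. ∎

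## Appendix C: Complete Proof of Theorem 1

In this appendix, $A>0$ is a large constant chosen last, and $\theta=(u\pm A)/M$. No other constant depends on $A$, provided $N\ge N_0(A)$. Note that $M\theta\ge ND-2w$ and $\lambda=o(w)$.

Let
$$
\mathcal R\doteq\Big\{\max_{n\le N}|S_n-nD|\le w\Big\}.
$$
Hoeffding's maximal inequality gives $\mathbb P_0[\mathcal R^c]\le2e^{-2\lambda}\le\delta$. On $\mathcal R$ we have $|b_i|\le C\lambda$.

Let $\tilde{\mathbb P}$ be the measure under which the observations defining $S$ are i.i.d. with density $p_0e^{-s\ell-\Lambda}$, all other randomness being unchanged. On the first $n$ of these observations, $d\mathbb P_0/d\tilde{\mathbb P}=L_n$. Under $\tilde{\mathbb P}$, the increments of $S$ have mean $D-sV+O(s^2)$ and variance $V+O(s)$.

We have $u=ND-q\sqrt{NV}+O(\lambda)$ and $-\Lambda\le sD$. By (6), on $\mathcal R$,
$$
S_{N-t}-\sum_ib_i\le M\theta+MB\quad\implies\quad L_{N-t}\le Ce^{-q^2/2+sDt}. \tag{7}
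$$

Finally, let $n'=\lfloor(1-\frac3{4M})N\rfloor$, $n''=\lfloor(1-\frac1{2M})N\rfloor$ and $\Xi=S_{n''}-S_{n'}$. All the $n_i$ are smaller than $n'$. By Berry–Esseen, for every interval $I$,
$$
\tilde{\mathbb P}[\Xi\in I]\le C(1+|I|)/\sqrt N. \tag{8}
$$

### A. Strong Converse

Take $\theta=(u+A)/M$ and $n_i=\lceil(1-i/M)N+4w/D\rceil$. Fix a feasible strategy with at most $2M-2-k$ switches. If $k=0$, all sums over $i$ are zero and the switching constraint is never used.

**Step 1: a representation of the observations.** Label the components in order of first visit. Let $z_j$ be the total of component $j$ at the end of its first run. Call a later probe of $j$ *spare* if, before that probe, the total of $j$ was at least $\theta$ at the end of the first run or at some time since. All other probes are *main* probes.

Under hypothesis $0$, we may supply the main and spare observations from two independent i.i.d. $p_0$ sequences, because the type of each probe is determined before it is made. Let $S$ be the walk of the main sequence, and let $\nu\le N$ be the number of main probes used. Let $\mathcal F_n$ be generated by the first $n$ main observations, the entire spare sequence and the agent's randomness.

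For $1\le i\le k$, let $\nu_i$ be the number of main probes used when the first run of component $M-i$ ends. Set $\nu_i=\infty$ if that component is never visited. Let $z^{[i]}$ be the $(k+1-i)$th largest of $z_1,\dots,z_{M-i}$. Define
$$
h_i\doteq\begin{cases}(z^{[i]}-\theta)^+&\text{if }\nu_i\le n_i,\\0&\text{otherwise,}\end{cases}\qquad y_i\doteq(b_i-h_i)^+ .
$$
Both $h_i$ and $y_i$ are $\mathcal F_{n_i}$-measurable. Also define
$$
R\doteq\max_{n''\le n\le N}(S_n-S_N),\qquad\Delta\doteq R+\sum_iy_i .
$$

**Step 2: a pathwise inequality.** We claim that on $\mathcal R$,
$$
\min\{1,e^{\theta-Z_{\min}}\}\ge\mathbf 1[W<M\theta-\Delta]+\sum_i\frac{e^{-h_i}}k\,\mathbf 1[W\ge M\theta]. \tag{9}
$$
The right side is at most one, so we may assume $Z_{\min}\ge\theta$. Then every component is visited, and the main probes of component $j$ contribute at least $\max\{\theta,z_j\}$ to $S_\nu$.

After main probe $\nu_i$, each of the last $i$ components contributes at least $\theta$. Each earlier component contributes a nonnegative amount, since any remaining main probes take it from below $\theta$ to at least $\theta$. Thus
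$$
i\theta\le S_\nu-S_{\nu_i}\le(N-\nu_i)D+2w,
$$
which gives $\nu_i\le n_i$. Similarly, $M\theta\le S_\nu\le\nu D+w$ gives $\nu\ge n''$.

Now $z^{[i]}$ is at most the $(k+1-i)$th largest of all the $z_j$. Hence
$$
S_N+R\ge S_\nu\ge M\theta+\sum_j(z_j-\theta)^+\ge M\theta+\sum_ih_i .
$$
So $W\ge M\theta-\Delta$, and the first indicator in (9) vanishes.

There are at most $2M-1-k$ runs, so at most $M-1-k$ components are revisited. Among the first $M-i$ components, at least $k+1-i$ therefore satisfy $Z_N(j)=z_j$. It follows that $Z_{\min}\le z^{[i]}$, and so $e^{\theta-Z_{\min}}\ge e^{-h_i}$ for every $i$. This proves (9).

Taking expectations,
$$
\begin{aligned}
\mathbb E_0\min\{1,e^{\theta-Z_{\min}}\}\ge{}&\mathbb P_0[W<M\theta]-\mathbb P_0[\mathcal R,\ M\theta-\Delta\le W<M\theta]\\
&+\sum_i\frac1k\,\mathbb E_0[e^{-h_i};W\ge M\theta]-2\delta .
\end{aligned} \tag{10}
$$
The second term is what the agent can gain by leaving margins smaller than $b_i$. The third is what it loses by doing so.

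**Step 3: the gain is linear in $y_i$.** The pair $(W-\Xi,\Delta)$ is independent of $\Xi$. Also $\tilde{\mathbb E}R\le C$, by Hoeffding's inequality and a union bound, because the drift under $\tilde{\mathbb P}$ is at least $D/2$. By (7) and (8),
$$
\mathbb P_0[\mathcal R,\ M\theta-\Delta\le W<M\theta]\le C_1\delta\Big(1+\sum_i\tilde{\mathbb E}y_i\Big). \tag{11}
$$

**Step 4: the loss is exponential in $y_i$.** The variable $W$ is increasing in each increment of $S$. These increments are stochastically larger under $\mathbb P_0$ than under $\tilde{\mathbb P}$. Conditioning on $\mathcal F_{n_i}$ and using $L_{n_i}=\delta e^{b_i}$, we obtain
$$
\mathbb E_0[e^{-h_i};W\ge M\theta]\ge\delta\,\tilde{\mathbb E}[e^{b_i-h_i};W\ge M\theta]\ge\delta\,\tilde{\mathbb E}[(e^{y_i}-1)\pi]. \tag{12}
$$
Here $\pi$ is the $\tilde{\mathbb P}$-probability of $\{W\ge M\theta\}$, given everything except the main observations with indices in $(n',n'']$.

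Write $W-M\theta=(\Xi-\tilde{\mathbb E}\Xi)+W'$. Under $\tilde{\mathbb P}$, the variable $W'$ has mean $O(\lambda)$ and variance $O(N)$. By (5) applied to $-\Xi$,
$$
\log(1/\pi)\le C(1+W'^2/N)\quad\text{when }|W'|\le cN .
$$
The event $\{|W'|>cN\}$ has exponentially small $\tilde{\mathbb P}$-probability, and $y_i\le CN$ always. Maximizing over $y$ shows that, for $0<\pi\le1$,
$$
C_1y-\frac\pi k(e^y-1)\le C\Big(1+\log\frac1\pi\Big).
$$
Consequently,
$$
C_1\tilde{\mathbb E}y_i\le\frac1k\,\tilde{\mathbb E}[(e^{y_i}-1)\pi]+C. \tag{13}
$$

**Step 5: conclusion.** Combine (10)–(13) with Lemmas 1 and 2. For $A$ large,
$$
\epsilon+e^\theta\phi_N/\rho_*\ge\mathbb P_0[W<u+A]-C\delta\ge\epsilon+\delta .
$$
Hence $-\log\phi_N\le u/M+\lambda+O(1)$. ∎

### B. Strong Achievability

Take $\theta=(u-A)/M$ and $n_i=\lfloor(1-i/M)N-4w/D\rfloor$. Now let $S_n=\sum_jZ_n(j)$, so that the agent knows $b_i$ at time $n_i$. Component $M-i$, for $1\le i\le k$, has target $\theta+b_i$. Every other component has target $\theta$. The strategy is as follows.

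1. **First sweep.** Probe components $1,\dots,M$ in order, each until its total is at least its target. For component $M-i$, check this only from time $n_i$ onward. Let $T$ be the time at which the sweep ends, with $T=\infty$ if it has not ended by time $N$.
2. **Second sweep.** If $T=N-t$, probe component $M$ and then components $1,\dots,M-1-k$, each until its total has increased by at least $Dt/(2M)$.
3. **Inference.** Declare safe if and only if the second sweep ends by time $N$. Spend any remaining probes on the current component and ignore them.

This makes at most $(M-1)+(M-1-k)$ switches.

On $\mathcal R$ all targets are positive. Moreover, component $M-i$ cannot be at or above its target at a time $n\le n_i$, since that would give
$$
S_n\ge(M-i)\theta-C\lambda>n_iD+w .
$$
Thus, on $\mathcal R$, no total exceeds its target by more than $B$ during the first sweep. This has two consequences on $\mathcal R$:

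- If $T=\infty$, then $W\le M\theta+MB$.
- If $T=N-t$, then $0\le S_{N-t}-\sum_ib_i-M\theta\le MB$, and hence $N-t\ge n''$.

By (7) and (8), $\mathbb P_0[\mathcal R,\ T=N-t]\le C\delta e^{sDt}$. Since $s\to0$, for each fixed $c>0$,
$$
\mathbb E_0[e^{-c(N-T)};T\le N]\le C\delta. \tag{14}
$$

Suppose $T=N-t$ and the second sweep is unfinished at time $N$. Then the last $t$ log-likelihood ratios sum to at most $Dt/2+MB$. This has conditional probability at most $Ce^{-ct}$. By (14) and Lemma 2, for $A$ large,
$$
1-\psi_N\le\mathbb P_0[W\le u-A+MB]+C\delta\le\epsilon .
$$

Let $T'$ be the stopping time at which the second sweep ends. Then
$$
\mathbb P_j[\text{declare safe}]=\mathbb E_0[e^{-Z_{T'}(j)};T'\le N].
$$
For $j=M-i$ with $1\le i\le k$, this is at most $e^{-\theta}\mathbb E_0e^{-b_i}=e^{-\theta}\delta$, because $\mathbb E_0[1/L_{n_i}]=1$. For every other $j$, it is at most
$$
e^{-\theta}\,\mathbb E_0[e^{-D(N-T)/(2M)};T\le N]\le Ce^{-\theta}\delta
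$$
by (14). Hence $-\log\phi_N\ge u/M+\lambda-O(1)$. ∎

## Appendix D: Proof of Lemma 4

All probabilities in this appendix and the next are under hypothesis $0$. Let $n^i_j$ be the number of probes of component $j$ in the first $i$ stages.

### A. Preliminaries

**A cautious rule.** Let $\mathcal R'$ be the event that, in each walk, every block of $n$ consecutive increments among the first $N$ has a sum within $3B\sqrt{n\log N}$ of $nD$, for every $n$. Hoeffding's inequality gives $\mathbb P[\mathcal R'^c]\le1/N$.

Let $h(d)=C_2(\sqrt{d\log N}+\log N)$ with $C_2$ large. Consider a component that has not reached $\theta$ and whose total is $\theta-Dd$. The *cautious rule* gives it $\lfloor d-h(d)\rfloor^+$ probes in a non-final stage and $\lceil d+h(d)\rceil$ probes in the final stage. Components that have reached $\theta$ get none.

On $\mathcal R'$, the number of probes that the component still needs lies in $(d-h(d),\lceil d+h(d)\rceil]$. A non-final stage leaves a new value of $d$ that is at most $3h(d)$. A final stage reaches $\theta$ and wastes at most $3h(d)$ probes.

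If $d\le y\log N$ with $y\ge1$, then $3h(d)\le6C_2\sqrt y\log N$. Iterating, on $\mathcal R'$, the cautious rule with $l$ stages reaches $\theta$ and wastes at most
$$
(6C_2)^2\max\{1,d\}^{2^{-l}}\log N \tag{15}
$$
probes. If a prescribed stage would exceed the budget $N$, the agent gives up. This can happen only if the total prescribed waste exceeds $G$.

**Checkpoints.** Fix $\gamma>0$. Define
$$
m_0=\theta/D,\qquad v_i=\sigma\sqrt{m_{i-1}}\quad(1\le i\le r),\qquad m_i=\gamma c_iv_i\quad(1\le i<r).
$$
Then $v_i$ has order $N^{2^{-i}}(\log N)^{1/2-2^{-i}}$, and $v_r=(1+o(1))\gamma^{1-2^{1-r}}d_r/D$. For $i<r$ and $\alpha_i\doteq2^{-i}-2^{-r}$,
$$
\frac{v_r}{v_i}=N^{-\alpha_i+o(1)},\qquad\exp\Big(-\frac{M(\gamma c_i)^2}{2(M-1)}\Big)=N^{-\gamma^2\alpha_i}. \tag{16}
$$

Let $t_j^i=\tau_j(\theta-Dm_i)$, with $t^0_j=0$. Let $\mathcal G_i$ be generated by the agent's randomness and by each walk $j$ up to step $t^i_j$. For $1\le i\le r$, define
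$$
\hat\tau^i_j=t_j^{i-1}+m_{i-1},\qquad\xi^i_j=\frac{\tau_j-\hat\tau^i_j}{v_i},\qquad\zeta_i=\frac{N-\sum_j\hat\tau^i_j}{v_i}.
$$
Thus $\hat\tau^i_j$ is a forecast of $\tau_j$, and $G=v_i(\zeta_i-\sum_j\xi^i_j)$. Given $\mathcal G_{i-1}$, the errors $\xi^i_1,\dots,\xi^i_M$ are independent and satisfy Lemma 3 with $m=m_{i-1}$. On $\mathcal R'$ we have $|\xi^i_j|\le C\sqrt{\log N}$.

For $i\ge2$, Lemma 3(a) shows that the distribution function of $v_i\zeta_i$ is within $C/\sqrt N$ of a normal one with mean $(q+o(1))\sigma\sqrt N$ and variance $(1+o(1))\sigma^2N$. Therefore, for $y\ge1$ and any fixed integrable function $F$ of bounded variation,
$$
\mathbb P[|\zeta_i|\le y]\le\frac{Cyv_i}{\sqrt N},\qquad\mathbb EF(\zeta_r)=\chi v_r\Big(\int F+o(1)\Big). \tag{17}
$$
The first bound is trivial for $i=1$.

We will use the function $H(z)\doteq\Phi(z/\sqrt M)-\Phi(z/M)^M$. For independent standard normal $\xi_j$, it equals $\mathbb P[\sum_j\xi_j\le z<M\max_j\xi_j]$. Hence $\int H=Me_M$.

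**The typical event.** Let $\omega=(\log N)^{1/4}$ and $G_*=N^{2^{-r}}\log^2N$. Let $\mathcal T$ be the event that $|\xi^i_j|\le\omega/(2M)$ for all $i,j$. For $i<r$ we have the identity
$$
t^i_j=\hat\tau^i_j-m_i+v_i\xi^i_j-v_{i+1}\xi^{i+1}_j .
$$
So on $\mathcal T\cap\{0\le G\le G_*\}$,
$$
|t^i_j-\hat\tau^i_j+m_i|\le\omega v_i\ \text{ and }\ |\zeta_i|\le\omega\quad(i<r),\qquad\zeta_r\ge-\omega. \tag{18}
$$

Each $\xi^i_j$ depends only on walk $j$. Apply Lemma 3(b) to it, and apply Lemma 3(a) to the passage time of another walk. This gives
$$
\mathbb P[\mathcal T^c,\ 0\le G\le G_*]\le Ce^{-c\omega^2}G_*/\sqrt N=o(\chi v_r). \tag{19}
$$

### B. Converse

Take $\gamma<1$ and any $r$-stage strategy. We will show that $J\ge(Me_M-o(1))\chi v_r$, so we may assume $J\le Me_M\chi v_r$.

Let $\mathcal E_i$ be the event that $n^l_j\le t^l_j$ for all $j$ and all $l\le i$. On $\mathcal E_i$, the agent has seen no more than $\mathcal G_i$ reveals. By induction, $\mathcal E_i\in\mathcal G_i$, and on $\mathcal E_i$ the counts $n_j^{i+1}$ are $\mathcal G_i$-measurable.

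Fix $A>0$ and let $\mathcal W=\{0\le G\le Av_r\}$. We first show that
$$
\mathbb P[\mathcal W\setminus\mathcal E_{r-1}]=o(\chi v_r). \tag{20}
$$
By (18), the event $(\mathcal T\cap\mathcal W)\setminus\mathcal E_{r-1}$ lies in the union, over $i<r$ and $j$, of the events
$$
\mathcal A_{ij}\doteq\mathcal E_{i-1}\cap\{|\zeta_i|\le\omega,\ n^i_j\ge\hat\tau^i_j-m_i-\omega v_i\}\in\mathcal G_{i-1}.
$$

Put $z=\gamma c_i+\omega+M$. Suppose that $\mathcal A_{ij}$ occurs and
$$
-z-1<\xi^i_j\le-z,\qquad\frac{\zeta_i+z}{M-1}-1<\xi^i_l\le\frac{\zeta_i+z}{M-1}\quad(l\ne j).
$$
Then $0\le G<Mv_i\le n^i_j-\tau_j$. The agent has wasted more than $G$ probes, so it cannot cover.

By Lemma 3(b) and (16), the displayed event has conditional probability $N^{-\gamma^2\alpha_i+o(1)}$ on $\mathcal A_{ij}$. Hence $\mathbb P[\mathcal A_{ij}]\le JN^{\gamma^2\alpha_i+o(1)}$. Lemma 3(a) gives $\mathbb P[\mathcal W\mid\mathcal G_{i-1}]\le CAv_r/v_i$, so
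$$
\mathbb P[\mathcal A_{ij}\cap\mathcal W]\le JN^{-(1-\gamma^2)\alpha_i+o(1)}=o(\chi v_r).
$$
Together with (19), this proves (20).

On $\mathcal E_{r-1}$, the numbers $z_j=(n^r_j-\hat\tau^r_j)/v_r$ are $\mathcal G_{r-1}$-measurable and sum to at most $\zeta_r$. By Lemma 3(a) and the log-concavity of $\Phi$, on this event,
$$
\mathbb P[\text{cover}\mid\mathcal G_{r-1}]=\prod_j\Phi(z_j)+o(1)\le\Phi(\zeta_r/M)^M+o(1).
$$
Using (17) and (20),
$$
\begin{aligned}
J&\ge\mathbb P[\mathcal W,\ |\zeta_r|\le A/2]-\mathbb P[\mathcal E_{r-1},\ \text{cover},\ |\zeta_r|\le A/2]-\mathbb P[\mathcal W\setminus\mathcal E_{r-1}]\\
&\ge\chi v_r\bigg(\int_{-A/2}^{A/2}\Big[H(z)-\Phi\Big(\frac{z-A}{\sqrt M}\Big)\Big]dz-o(1)\bigg).
\end{aligned}
$$
The integral tends to $Me_M$ as $A\to\infty$. Letting $\gamma\uparrow1$ completes the converse.

### C. Achievability

Take $\gamma>1$. A *bold* stage raises the counts to
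$$
n^i_j=\lfloor\hat\tau^i_j-m_i+2\omega v_i\rfloor\quad(i<r),\qquad n^r_j=\lfloor\hat\tau^r_j+v_r\zeta_r/M\rfloor .
$$
Stage 1 is bold; note that $\zeta_1=O(1)$. Stage $i\ge2$ is bold if all of the following hold:

- stage $i-1$ was bold;
- $0\le n_j^{i-1}-t_j^{i-1}\le3\omega v_{i-1}$ for all $j$;
- $|\zeta_i|\le\omega$ if $i<r$, or $\zeta_r\ge-\omega$ if $i=r$.

The agent can check the second condition, and when it holds the agent knows $\hat\tau^i_j$ and $\zeta_i$. Since $\omega=o(c_i)$, bold counts are increasing in $i$ and respect the budget. Once a stage is not bold, the agent uses the cautious rule for that stage and all later ones.

We may work on $\mathcal R'$, because $1/N=o(\chi v_r)$. The strategy can fail to cover with $G\ge0$ in three ways.

**Case 1: all stages are bold.** Then $\sum_j\xi^r_j\le\zeta_r<M\max_j\xi^r_j$, and so $|\zeta_r|\le\log N$. By Lemma 3(a) and (17), this has probability at most
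$$
\mathbb EH(\zeta_r)+\frac C{v_r}\,\mathbb P[|\zeta_r|\le\log N]=(Me_M+o(1))\chi v_r .
$$

Otherwise, let $i<r$ be the last bold stage. After it, each unfinished component needs at most $Cm_i$ more probes, so its total is within $Cm_i$ of $\theta$. By (15), the cautious stages waste at most $G_*$ probes in all. Failure therefore implies
$$
G<G_*+\sum_j(n^i_j-\tau_j)^+. \tag{21}
$$

**Case 2: the sum in (21) is zero.** Then $0\le G\le G_*$. On $\mathcal T$, (18) would make stage $i+1$ bold. So this case has probability $o(\chi v_r)$ by (19).

**Case 3: $n^i_j>\tau_j$ for some $j$.** Put $z=\gamma c_i-2\omega$. For every $l$ we have $n^i_l-\tau_l\le v_i(-z-\xi^i_l)$. In particular, $\xi^i_j<-z$. Dividing (21) by $v_i$ gives
$$
\sum_l\max\{\xi^i_l,-z\}>\zeta_i-1\ge-\omega-1 .
$$
Thus $\sum_{l\ne j}(\xi^i_l)^+>z-\omega-1$. By Cauchy–Schwarz,
$$
\sum_l(\xi^i_l)^2\ge\frac M{M-1}(z-\omega-1)^2 .
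$$

The vectors that satisfy this and have all coordinates at most $C\sqrt{\log N}$ in absolute value lie in $O((\log N)^{M/2})$ unit cubes. By Lemma 3(b) and (16), their probability given $\mathcal G_{i-1}$ is at most $N^{-\gamma^2\alpha_i+o(1)}$. We also have $|\zeta_i|\le\omega$. By (16) and (17), Case 3 has probability at most
$$
\frac{C\omega v_i}{\sqrt N}\,N^{-\gamma^2\alpha_i+o(1)}=\chi v_r\,N^{-(\gamma^2-1)\alpha_i+o(1)}=o(\chi v_r).
$$

Hence $J\le(Me_M+o(1))\chi v_r$. Letting $\gamma\downarrow1$ completes the proof. ∎

## Appendix E: Proof of Theorem 3

**Achievability.** Use the cautious rule from the start. Since $N^{2^{-r}}\le e$, (15) bounds the total waste on $\mathcal R'$ by $C\log N$. Thus
$$
\mathbb P[\text{cover}]\ge\mathbb P[G\ge C\log N]-1/N .
$$
By (3), this exceeds $1-\epsilon$ when $x$ is a sufficiently large multiple of $\log N$. Now apply (4).

**Converse.** Extra stages cannot hurt, so we may assume $r\ge2$. The hypothesis on $r$ says that $N^{2^{-r}}\ge\log^4N$. Use the definitions of Appendix D with the new checkpoints
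$$
m_i=N^{2^{-i}}/\log^2N\quad(1\le i\le r),
$$
and take $x=Dm_r/(2M)$. Then $\log^2N\le m_r\le N^{1/4}$ and $m_i/v_i\le C/\log N$. Lemma 3(a), the first bound in (17), and the bound $|\xi^i_j|\le C\sqrt{\log N}$ on $\mathcal R'$ remain valid, with constants independent of $i$ and $r$.

Suppose that $\mathcal R'$ occurs, the agent covers, and $G\le m_r$. Since $t^r_j<\tau_j$, the event $\mathcal E_r$ fails. So there are $i\le r$ and $j$ such that $\mathcal E_{i-1}$ holds and $n^i_j>t^i_j$. Covering forces $n^i_j\le\tau_j+G$, and on $\mathcal R'$ we have $\tau_j-t^i_j\le Cm_i$. Hence, on $\mathcal E_{i-1}$,
$$
|\zeta_i|\le C\sqrt{\log N},\qquad|\tau_j-n^i_j|\le Cm_i,\qquad0\le G\le m_r .
$$

Bound the first event by (17). Bound the second by Lemma 3(a), given $\mathcal G_{i-1}$. Bound the third by Lemma 3(a) for a walk $l\ne j$, given $\mathcal G_{i-1}$ and all other walks. Their joint probability is at most
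$$
\frac{Cv_i\sqrt{\log N}}{\sqrt N}\cdot\frac{Cm_i}{v_i}\cdot\frac{Cm_r}{v_i}\le\frac{Cm_r}{\sqrt{N\log N}}.
$$
There are at most $M\log_2\log N$ pairs $(i,j)$, so the sum of these bounds is $o(\chi m_r)$. By (3),
$$
\mathbb P[\text{cover}]\le\mathbb P[G\ge m_r]+o(\chi m_r)=1-\epsilon-\big(\tfrac12+o(1)\big)\chi m_r .
$$
Finally, (4) gives $-\log\phi^{\rm st}_{N,r}\le\theta+\log N\le a_N(\epsilon)-c\log^2N$. ∎
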